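# A Short Security Proof for ID3 over Vertically Partitioned Data

Claude

*Autonomous unpublished manuscript*

Vaidya, Clifton, Kantarcioglu, and Patterson showed that their distributed ID3 protocol reveals only the tree, certain intersection counts, and each site's best information gain. Their proof composes separate security results for the subprotocols. We give a direct proof, consisting of one simulator, one hybrid argument, and a relabeling of transactions. As in the original proof, the released counts include those of rejected candidate splits. We assume semi-honest sites, private channels, and a weakly pseudorandom commutative cipher whose inputs are hashed by a random oracle. The proof covers any single site and, unless the tree is a single leaf, any coalition. It also shows that the information gains are a redundant part of the disclosure.

Categories and Subject Descriptors: H.2.7 [**Database Management**]: Database Administration—*Security, integrity, and protection*; H.2.8 [**Database Management**]: Database Applications—*Data mining*

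General Terms: Security, Theory

Additional Key Words and Phrases: Decision trees, commutative encryption, simulation

## 1. INTRODUCTION

Cryptographic methods for learning a decision tree from private data go back to Lindell and Pinkas [2000]. Vaidya et al. [2008] treat the *vertically partitioned* case, in which several sites hold different attributes of the same transactions and just one holds the class. A hospital, a pharmacy, and an insurer, for example, can use their protocol to run ID3 [Quinlan 1986] on shared patients without pooling records. To agree to this, each needs to know what the others will learn.

The main theorem of that article, its Theorem 1, gives the answer: the tree, the "subcounts" exposed by a set intersection protocol, and each site's best information gain. Its proof has several layers. It applies the composition theorem to three lemmas, proved in Vaidya and Clifton [2005a], about five subprotocols. The disclosure bound for set intersection comes in turn from Vaidya and Clifton [2005b].

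This article replaces those layers by three observations.

—The subcounts determine every message that is not part of a cryptographic subprotocol. Unless the tree is a single leaf, they also determine *every site's input* to the test for remaining attributes. A simulator can therefore just run that test.

—In the intersection protocol, the honest sites' keys act only through a table with one row per transaction, and this table looks uniformly random.

—Permuting the rows of a random table changes nothing. Hence the true sets can be replaced by any sets with the same subcounts.

We work in the semi-honest model with private channels, under the cipher assumption of Section 2.2. No composition theorem or earlier result about a subprotocol is used.

Section 2 restates the protocol and the model, and Section 3 contains the whole proof. Section 4 explains why the hypotheses are there. Section 5 discusses earlier work. Algorithm numbers refer to Vaidya et al. [2008].

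## 2. PRIVACY-PRESERVING ID3: THE PROTOCOL

Sites $P_1,\dots,P_k$, with $k\ge2$, share a public set $T$ of $n$ transaction identifiers. Site $P_k$ holds the class, and the database has at least one other attribute. The sites use a family of commuting encryption functions $E_K$, with fresh keys in every call, and a public hash function $H$.

At a node of the tree, each site keeps the constraints that the path from the root places on its own attributes. An attribute *remains* if that path has not tested it. The protocol PPID3 (Algorithm 7) handles a node in three steps.

1. *Emptiness test* (Algorithm 2). The flag of a site is 1 if it has a remaining attribute, and 0 otherwise. The calling site picks a uniform residue $r$ modulo a public $m>k$. The sites add their flags to it in turn, modulo $m$, and the last site obtains $r'$. These two sites draw keys $K$ and $K'$, respectively. The caller sends $E_K(H(r))$ and receives $E_{K'}(E_K(H(r)))$ and $E_{K'}(H(r'))$. It encrypts the second value with $K$, compares it with the first, and announces whether they agree.

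2. *Counting* (Algorithms 3 and 4). For each class, $P_j$ forms the set $Y_j\subseteq T$ of transactions meeting its constraints, with $P_k$ also imposing the class. The sites compute $|Y_1\cap\dots\cap Y_k|$ as in Section 2.1. If no attribute remains, or at most one count is nonzero, $P_k$ creates a leaf.

3. *Splitting* (Algorithms 5 and 6). Otherwise each site scans its remaining attributes. For each one it has the counting repeated, once unchanged and once with each value added as a constraint, and computes the information gain from the counts. The sites announce their best gains. The winner creates the node and recurses on each value of its attribute. Each recursive call returns a node identifier, consisting of an owner and a serial number.

Ties are broken by order of evaluation. A node reached by no transaction is a leaf, as in centralized ID3 (Algorithm 1). Thus each level has at most $n$ interior nodes, and the run has polynomial length.

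### 2.1 Cardinality of Set Intersection

In a *call* of Algorithm 8, each site $P_j$ draws a key $K_j$ and starts with the array of values $H(x)$, $x\in Y_j$. This array travels once around the ring, beginning at $P_j$. Each site encrypts all entries with its own key, shuffles them uniformly, and sends the array on. We let the site that applies the last key send the result to everyone. The number of values common to all $k$ final arrays is then announced.

### 2.2 The Cipher

The database is fixed independently of $H$ and has size polynomial in the security parameter. We write $\approx$ for indistinguishability by nonuniform polynomial-time tests, which may query $H$.

*Assumption.* The $E_K$ are efficiently computable, commuting permutations of an efficiently samplable set $G$, with $1/|G|$ negligible. The hash $H$ is a random oracle into $G$. For every polynomial $\ell$, a random key $K$, and independent uniform $u_i,w_i\in G$,

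$$\big(u_i,E_K(u_i)\big)_{i\le \ell}\;\approx\;\big(u_i,w_i\big)_{i\le \ell}. \tag{1}$$

Property (1) is called weak pseudorandomness. The Pohlig–Hellman cipher $E_a(u)=u^a$, $a\neq0$, has it in any group of prime order in which the decisional Diffie–Hellman problem is hard. Indeed, given $(g,g^a,g^b,g^c)$, choose uniform $s_i,t_i$ and put

$$u_i=g^{s_i}(g^b)^{t_i},\qquad w_i=(g^a)^{s_i}(g^c)^{t_i}.$$

If $c=ab$, then $w_i=u_i^a$. Otherwise $(s,t)\mapsto(s+bt,\,as+ct)$ is invertible, and the pairs are independent and uniform.

### 2.3 What Is Revealed

The *subcounts* of a call are the numbers

$$N(I)=\Big|\bigcap_{j\in I}Y_j\Big|,\qquad \emptyset\ne I\subseteq\{1,\dots,k\}.$$

The *disclosure* $L$ consists of the shape of the tree, with its node identifiers, and the subcounts of every call. Calls are indexed by node and class, and in Step 3 also by site, attribute, and value. Classes, attributes, and values appear only as positions in a scan, not by name. These are the counts that Lemmas 4.1–4.3 of Vaidya et al. [2008] release and that their proof treats as known. We leave the best gains out of $L$.

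A *coalition* is a fixed set $Q$ of semi-honest sites, and $D$ denotes the remaining, honest sites. Channels are private. The *view* of $Q$ consists of its inputs, its coins, and the messages it receives from $D$. Everything else it sees can be recomputed from these.

## 3. SECURITY DISCUSSION

We first dispose of errors. Since the flags sum to at most $k<m$, we have $r'=r$ exactly when no attribute remains. The keys act as commuting permutations. So every announced answer is correct unless $H$ collides on $T$ or on a pair $r\ne r'$, which has negligible probability.

From now on we study the run in which all announced answers are the correct ones. It produces the ID3 tree. Its calls, their sets $Y_j$, and the sites' outputs are fixed by the database and do not depend on any coins. In particular, it suffices to simulate views.

LEMMA 3.1. *The disclosure $L$ determines the order of all messages, and the content of every message that is neither an array nor part of an emptiness test. If the root is not a leaf, $L$ also determines all flags at every node.*

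PROOF. The order of messages, including the requests that start each step, is given by the shape and the indexing of the calls. The other messages in question are the counts $N(\{1,\dots,k\})$, gains computed from these counts, and node identifiers.

If the root is not a leaf, its calls show the number $d_j$ of nonclass attributes at each site $P_j$. Every interior node uses up one attribute of its owner. So the flag of $P_j$ at a node is 1 exactly when $P_j$ owns fewer than $d_j$ of that node's proper ancestors. □

Now consider the arrays of one call. For a set $S$ of sites, let $E_S$ be the composition of their encryptions, in any order. For $J\subseteq D$ define the *column*

$$Z_J(x)=E_J(H(x)),\qquad x\in T.$$

Suppose an array started at $P_j$, has passed through the arc $S$ of the ring, and is now sent by an honest site. Then $S\cap D\neq\emptyset$, and the array is

$$\text{a uniformly random ordering of }\ \big(E_{S\cap Q}(Z_{S\cap D}(x))\big)_{x\in Y_j}. \tag{2}$$

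The ordering is independent of all keys, of $H$, of the coalition's coins, and of the other orderings, because the sender has just shuffled.

The *table* of the call consists of the columns $Z_J$ for which $J$ is a nonempty initial segment, in numerical order, of some $S\cap D$. There are at most $k^3$ such columns. By (2), the honest keys of the call enter the view only through its table.

LEMMA 3.2. *The tables of all calls are jointly indistinguishable from uniform tables that are independent of each other and of $H$.*

PROOF. Within a call the columns satisfy

$$Z_\emptyset=H|_T,\qquad Z_J=E_{K_h}\circ Z_{J\setminus\{h\}}\quad\text{for } h=\max J.$$

Go through the calls in order, and within each call through the sites $h\in D$ in increasing order. At the step for $h$, replace the columns with $\max J=h$ by fresh uniform columns. Columns not yet replaced are always computed from the recurrence.

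Just before this step, the key $K_h$ is used only to map the columns $Z_{J\setminus\{h\}}$ to the columns $Z_J$, for $\max J=h$. These source columns are distinct, and each is either $H|_T$ or already replaced. Their entries are therefore independent and uniform.

Given a challenge $(u_i,w_i)_i$ for (1), use the $u_i$ as the source entries and the $w_i$ as the corresponding entries of the $Z_J$. Generate everything else as in the experiment, sampling other values of $H$ on demand. This does not require $K_h$. The result is the experiment before the step if $w_i=E_K(u_i)$, and the experiment after it if the $w_i$ are uniform. There are polynomially many steps, and after the last one all tables are uniform. □

LEMMA 3.3. *From $T$ and the subcounts of a call one can compute sets $Y'_1,\dots,Y'_k\subseteq T$ with the following property. If the table is uniform, then for any fixed coalition keys the arrays (2) have the same joint distribution for the sets $Y'_j$ as for the sets $Y_j$.*

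PROOF. Call $\{j:x\in Y_j\}$ the *pattern* of $x$, and let $M(I)$ be the number of transactions with pattern $I$. With $N(\emptyset)=n$, we have

$$N(I)=\sum_{I'\supseteq I}M(I').$$

This determines $M$, working from larger sets to smaller ones. Cut $T$ into blocks $B_I$ of sizes $M(I)$, and put $Y'_j=\bigcup_{I\ni j}B_I$.

Let $\sigma$ be a permutation of $T$ that maps the transactions with pattern $I$ onto $B_I$, for every $I$. Then $\sigma(Y_j)=Y'_j$ for all $j$. So using the $Y'_j$ in (2) amounts to keeping the $Y_j$ and replacing each entry $Z_J(x)$ by $Z_J(\sigma(x))$. A uniform table with its rows permuted is still uniform. □

THEOREM 1. *Under the assumption of Section 2.2, PPID3 computes the ID3 tree except with negligible probability. Suppose that the semi-honest coalition $Q$ is a single site, or that $Q$ is arbitrary and the tree is not a single leaf. Then there is a polynomial-time simulator that, given the inputs of $Q$, the disclosure $L$, and access to $H$, produces an output indistinguishable from the view of $Q$.*

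PROOF. Correctness was shown at the start of this section. Suppose first that the root is not a leaf. The simulator draws the coalition's coins and then does the following.

(a) It writes down the messages given by Lemma 3.1.

(b) It runs each emptiness test on the true flags, also given by Lemma 3.1, drawing the honest sites' coins itself.

(c) For each call it draws a uniform table and forms the arrays (2) from the sets $Y'_j$.

The real view arises from this same procedure, with the real tables and the sets $Y_j$ in (c). By Lemma 3.2 we may replace the real tables by uniform ones, since the rest of the view is efficiently computable from the tables, the database, $H$, and independent coins. The tables are now independent, so by Lemma 3.3 we may replace the $Y_j$ by the $Y'_j$ in each call without changing the distribution. The result is the simulator's output.

If the tree is a single leaf and $Q$ is one site, only (b) must change. There is one emptiness test, and its answer is that attributes remain, so $r\ne r'$. The site sees one residue, which is $r$ plus a partial sum of flags and is uniform whatever the flags are. In addition, the caller receives $E_K(E_{K'}(H(r)))$ and $E_{K'}(H(r'))$, and the last site receives $E_K(H(r))$. Since $H(r)$ and $H(r')$ are independent and uniform, (1) lets us replace their encryptions under the other site's key by independent uniform elements. What the site sees then no longer depends on the flags, and the simulator samples it directly. □

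The single-site case is Theorem 1 of Vaidya et al. [2008], with the best gains removed from the disclosure.

## 4. THE ROLE OF THE HYPOTHESES

*The cipher.* The source article asks for secure commutative encryption, but its two displayed conditions, commutativity and absence of collisions, hold even for the identity map. Some secrecy assumption must be supplied, and Section 2.2 is our formalization of it. Hashing matters too. Exponentiation fixes 1, so without hashing an array would show whether identifier 1 is present.

*Rejected splits.* Their counts cannot be left out of $L$. Let $P_2$ hold the classes $(0,0,1,1)$. Let $P_1$ hold $A=(0,0,1,1)$ and an attribute $B$ equal to either $(0,1,0,1)$ or $(0,0,0,1)$. Both databases give the same tree, the same subcounts at its nodes, and the same best gains. Yet $P_2$ hears the count for $B=0$ and class 0, which is 1 in the first database and 2 in the second.

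*One-leaf trees.* Two colluding neighbors in the emptiness test learn the flag of the site between them, and for a one-leaf tree $L$ does not record the flags. This is the only obstacle. If it is public which sites hold a nonclass attribute, the first part of the proof covers all coalitions and all trees.

## 5. RELATED WORK

The protocol and the theorem are due to Vaidya and Clifton [2005a] and Vaidya et al. [2008]. Theirs is the only earlier proof we know, and our description of the two 2005 papers follows the account in the 2008 article. Reading the sequence of calls off the public information, as in Lemma 3.1, is their idea. They infer the answer of the emptiness test from whether a node is a leaf. That is not quite enough, since a node with a single class is a leaf even when attributes remain. Recovering the flags settles this point as well.

Kuijpers et al. [2008] use secure sums and set intersections to extend private ID3 to grid-partitioned data. Chatel et al. [2021] survey later protocols and their leakage.

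Our cryptographic tools are standard. Private matching by commuting exponentiations goes back to Meadows [1986] and Huberman et al. [1999]. Agrawal et al. [2003] analyze the two-party case with a random oracle and an assumption like (1), simulating encrypted sets by random values with the right overlap. Vaidya and Clifton [2005b] identify the subcounts as the multiparty disclosure. Lemma 3.3 expresses these ideas as a symmetry. The key-by-key hybrid of Lemma 3.2 follows Goldreich et al. [1986] and Naor and Reingold [2004], and the Diffie–Hellman rerandomization in Section 2.2 also appears in the latter. Chen et al. [2024] study commutative weak pseudorandom functions as a primitive. The simulation framework is that of Goldreich [2004].

## 6. CONCLUSIONS

For semi-honest sites with private channels, and under the assumption of Section 2.2, this article contributes the following.

—It proves the disclosure bound for PPID3 with a single simulator, using neither a composition theorem nor prior security results for the subprotocols.

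—It shows that the subcounts already determine the best gains and, unless the tree is a single leaf, all inputs to the emptiness tests.

—It extends the bound to arbitrary coalitions whenever the tree is not a single leaf.

The second point also bears on design. As long as the subcounts are released, comparing the gains securely hides nothing further. To reveal less, one must change the intersection protocol, as Vaidya et al. [2008] do in their Section 7.

## REFERENCES

Agrawal, R., Evfimievski, A., and Srikant, R. 2003. Information sharing across private databases. In *Proceedings of ACM SIGMOD*.

Chatel, S., Pyrgelis, A., Troncoso-Pastoriza, J. R., and Hubaux, J.-P. 2021. SoK: Privacy-preserving collaborative tree-based model learning. *Proc. Privacy Enhancing Technol. 2021*, 3. arXiv:2103.08987.

Chen, Y., Zhang, M., Zhang, C., Dong, M., and Liu, W. 2024. Private set operations from multi-query reverse private membership test. In *Public-Key Cryptography (PKC)*.

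Goldreich, O. 2004. *Foundations of Cryptography*, Vol. 2. Cambridge University Press.

Goldreich, O., Goldwasser, S., and Micali, S. 1986. How to construct random functions. *J. ACM 33*, 4, 792–807.

Huberman, B. A., Franklin, M., and Hogg, T. 1999. Enhancing privacy and trust in electronic communities. In *Proceedings of the ACM Conference on Electronic Commerce*.

Kuijpers, B., Lemmens, V., Moelans, B., and Tuyls, K. 2008. Privacy preserving ID3 over horizontally, vertically and grid partitioned data. arXiv:0803.1555.

Lindell, Y. and Pinkas, B. 2000. Privacy preserving data mining. In *Advances in Cryptology (CRYPTO)*, 36–54.

Meadows, C. 1986. A more efficient cryptographic matchmaking protocol for use in the absence of a continuously available third party. In *Proceedings of the IEEE Symposium on Security and Privacy*.

Naor, M. and Reingold, O. 2004. Number-theoretic constructions of efficient pseudo-random functions. *J. ACM 51*, 2, 231–262.

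Quinlan, J. R. 1986. Induction of decision trees. *Mach. Learn. 1*, 1, 81–106.

Vaidya, J. and Clifton, C. 2005a. Privacy-preserving decision trees over vertically partitioned data. In *Proceedings of the 19th IFIP WG 11.3 Working Conference on Data and Applications Security*, 139–152.

Vaidya, J. and Clifton, C. 2005b. Secure set intersection cardinality with application to association rule mining. *J. Comput. Security 13*, 4, 593–622.

Vaidya, J., Clifton, C., Kantarcioglu, M., and Patterson, A. S. 2008. Privacy-preserving decision trees over vertically partitioned data. *ACM Trans. Knowl. Discov. Data 2*, 3, Article 14.
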